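# THE BEST UNIFORM CONSTANT IN THE CONVERGENCE CRITERION FOR HALLEY'S METHOD UNDER A CENTERED LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Halley's method in Banach spaces when the second Fréchet derivative is continuous and satisfies a Lipschitz condition only at the starting point. Let $\eta$ bound the first Newton correction, and let $\eta_K$ be the Kantorovich threshold, above which a solution need not exist. We prove convergence for $\eta<\theta^\star\eta_K$, provided that the domain contains an explicit ball. Here $\theta^\star$ is an absolute constant, $0.973<\theta^\star<0.974$, and no larger absolute constant is possible. The criterion of Argyros and Ren for this class requires $\eta<\eta_K/2$. We also show that the condition $\eta<\eta_K$, which suffices for Newton's method, is insufficient for Halley's method for every positive value of the centered Lipschitz constant, already in dimension two.

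**MSC 2020.** 65J15, 65H10, 47J25.

**Keywords.** Halley's method, Banach space, semi-local convergence, centered Lipschitz condition, majorizing sequence, best constant.

## 1. INTRODUCTION

Let $X,Y$ be Banach spaces, let $D\subset X$ be open and convex, and let $F:D\to Y$ be twice continuously Fréchet differentiable. We seek a solution $x^\star$ of
$$F(x)=0 \tag{1.1}$$
by Halley's method
$$x_{n+1}=x_n-(I-L_F(x_n))^{-1}F'(x_n)^{-1}F(x_n),\qquad n\ge0, \tag{1.2}$$
where $L_F(x)=\frac12F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$. Open and closed balls are written $U(x,r)$ and $\overline U(x,r)$. Our hypotheses involve three numbers $\eta>0$, $\beta\ge0$ and $L>0$:

- $(C_1)$ $x_0\in D$, and $F'(x_0)$ has a bounded inverse;
- $(C_2)$ $\|F'(x_0)^{-1}F(x_0)\|\le\eta$;
- $(C_3)$ $\|F'(x_0)^{-1}F''(x_0)\|\le\beta$;
- $(C_4)$ $\|F'(x_0)^{-1}[F''(x)-F''(x_0)]\|\le L\|x-x_0\|$ for all $x\in D$.

Put
$$h(t)=\eta-t+\tfrac\beta2t^2+\tfrac L6t^3,\quad M=\sqrt{\beta^2+2L},\quad \rho=\frac2{\beta+M},\quad \eta_K=\eta_K(\beta,L)=\frac{\rho(4-\beta\rho)}6 .$$
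The minimum of $h$ on $[0,\infty)$ is $h(\rho)=\eta-\eta_K$. For $\eta<\eta_K$, we denote the positive zeros of $h$ by $t^\star<\rho<t^{\star\star}$. For $\eta>\eta_K$ no convergence theorem is possible, since the real function $\eta-x+\frac\beta2x^2+\frac L6|x|^3$ has no zero.

Gutiérrez [5] proved that Newton's method converges under $(C_1)$–$(C_4)$ up to the threshold $\eta_K$. Halley's method reaches the same threshold if $(C_4)$ is strengthened to a Lipschitz condition between arbitrary pairs of points; see Han and Wang [7] and Ling and Xu [9, Theorem 5]. For results based on a bound for $F''$, see [2, 4, 6].

The centered condition $(C_4)$ was considered for Halley's method by Xu and Ling [10]. Argyros and Ren gave a counterexample to the theorem of [10] and replaced it with the following one.

**Theorem 1** ([1, Theorem 3], convergence part). *Assume $(C_1)$–$(C_4)$ and $\beta\eta<2$. Let $m(t)=\beta+Lt$, let $R>0$ solve $Rm(R)=1$, and suppose that $\eta_0=\eta/(1-\beta\eta/2)<R$. Suppose that*
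$$\phi(t)=2t(1-tm(t))\,[t(1-tm(t))-\eta_0]-m(t)\eta_0^2(t-\eta_0)$$
*has a smallest zero $R_0$ in $(\eta_0,R)$, and that, with $\alpha=R_0m(R_0)$,*
$$m(R_0)\eta_0^2\le4\beta R_0^2(1-\alpha)^2,\qquad m(R_0)\eta_0^2<2R_0(1-\alpha)^2 .$$
*If $\overline U(x_0,R)\subset D$, then (1.2) converges to a solution of (1.1) in $\overline U(x_0,R_0)$.*

This covers at most half of the interval $(0,\eta_K)$. Indeed, $\phi(R_0)=0$ forces the square bracket to be positive, so
$$\eta\le\eta_0<R_0-\beta R_0^2-LR_0^3\le\tfrac12\big(\eta-h(2R_0)\big)\le\tfrac12\eta_K. \tag{1.3}$$

We determine the largest absolute constant $\theta^\star$ for which $\eta<\theta^\star\eta_K$ guarantees convergence when $D$ contains a suitable ball. It is defined by a scalar recursion and equals $0.973\ldots$. For $\beta=0$, the number $\theta^\star\eta_K$ is the exact convergence threshold. For a fixed $\beta>0$ we do not find the exact threshold. We show that it lies in $[\theta^\star\eta_K,\eta_K)$, and that its relative distance from $\eta_K$ is at most $\exp(-C_0\beta/\sqrt L)$ for an absolute constant $C_0>0$.

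The proof compares (1.2) with an auxiliary iteration in which $F''(x_n)$ is replaced by $F''(x_0)$ or by $0$. Iterations with a fixed bilinear operator are known as methods in their own right [3, 8], and we majorize ours by the cubic $h$ in the manner of [5, 7]. The new ingredient is a bound for the distance between the two iterations, which cannot be improved when $\beta=0$.

Section 2 proves convergence, Section 3 proves optimality, and Section 4 gives examples.

## 2. SEMI-LOCAL CONVERGENCE ANALYSIS

Let $a(t)=-h'(t)=1-\beta t-\frac L2t^2$. Fix a sequence $\tau=(\tau_n)_{n\ge0}$ of zeros and ones, and put
$$\beta_n=\tau_n\beta,\qquad\psi_n(t)=h''(t)-\beta_n=(1-\tau_n)\beta+Lt.$$
Starting from $t_0=0$, $r_0=\eta$ and a number $w_0\ge0$, define
$$u_n=\frac{r_n}{a(t_n)},\qquad d_n=\frac{r_n}{a(t_n)-\frac12\beta_nu_n},\qquad c_n=\frac{\beta_nu_nd_n}{2a(t_n)}, \tag{2.1}$$
$$t_{n+1}=t_n+d_n,\qquad r_{n+1}=\tfrac12\beta_nc_nd_n+\tfrac12\psi_n\big(t_n+\tfrac13d_n\big)d_n^2, \tag{2.2}$$
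$$s_n=t_n+w_n,\qquad P_n=\psi_n\big(t_n+\tfrac12w_n\big)w_n,\qquad Q_n=\tfrac12\psi_n\big(t_n+\tfrac23w_n\big)w_n^2, \tag{2.3}$$
$$v_n=\frac{(\beta_nw_n+P_n)u_n+\frac12\beta_nw_n^2+Q_n}{a(s_n)},\qquad z_n=u_n+v_n+w_n, \tag{2.4}$$
$$w_{n+1}=\frac{\frac12\beta_n[w_nc_n+v_n(d_n+w_n)]+P_nd_n+Q_n+\frac12\psi_n(s_n)z_n(d_n+w_n)}{a(t_n)-P_n-\frac12h''(s_n)z_n}. \tag{2.5}$$

We call this the *scheme* with data $(\eta,\beta,L,w_0)$. It is *admissible* if all denominators are positive for all $n$. Unless stated otherwise, $w_0=0$.

We have $c_n=d_n-u_n$, and Taylor's formula gives $r_n=h(t_n)$. In an admissible scheme $s_n<\rho$, so $d_n\to0$ and $r_n\to0$. Hence $t_n$ increases to the smallest positive zero of $h$, and $\eta\le\eta_K$. Let $\eta_\tau(\beta,L)$ be the supremum of the $\eta$ for which the scheme is admissible.

When $\beta=0$, the sequence $\tau$ plays no role. For $\beta=0$ and $L=2$ we have $\rho=1$, $\eta_K=\frac23$, and
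$$u_n=d_n=\frac{h(t_n)}{1-t_n^2},\quad v_n=\frac{(s_n^2-t_n^2)u_n+(t_n+\frac23w_n)w_n^2}{1-s_n^2},\quad w_{n+1}=v_n+\frac{s_nz_n^2}{1-s_n^2-s_nz_n}. \tag{2.6}$$
We define
$$\theta^\star=\tfrac32\,\eta_\tau(0,2).$$

**Theorem 2.** *We have $0.973<\theta^\star<0.974$, and there is an absolute constant $C_0>0$ with the following property. Let $F:D\subset X\to Y$ be twice continuously Fréchet differentiable on an open convex set, and assume $(C_1)$–$(C_4)$. Let $\bar\eta$ be any one of the numbers*
$$\theta^\star\eta_K,\qquad\big(1-\exp(-C_0\beta/\sqrt L)\big)\eta_K,\qquad\eta_\tau(\beta,L)\quad(\tau\text{ arbitrary}).$$
*Suppose that $\eta<\bar\eta$ and $\overline U(x_0,q\rho)\subset D$, where $q=\eta/\bar\eta$.*

*Then Halley's sequence is well defined, stays in $\overline U(x_0,q\rho)$, and converges to a solution $x^\star\in\overline U(x_0,t^\star)$ of (1.1). This is the only solution in $D\cap U(x_0,t^{\star\star})$. Moreover,*
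$$\|x_n-x^\star\|\le2\rho\,q^{2^n}\quad(n\ge0),\qquad\|x_{n+1}-x^\star\|=o(\|x_n-x^\star\|^2). \tag{2.7}$$

The proof needs four lemmas on the scheme.

**Lemma 3.** *Consider two schemes with the same $\tau$, whose data satisfy $\eta\le q\tilde\eta$, $w_0\le q\tilde w_0$, $\beta\le\tilde\beta$ and $L\le\tilde L$, where $0<q\le1$. As long as the denominators of the second scheme are positive, so are those of the first, and*
$$t_n\le q\tilde t_n,\qquad r_n\le q^{2^n}\tilde r_n,\qquad w_n\le q^{2^n}\tilde w_n,\qquad d_n\le q^{2^n}\tilde d_n .$$

*Proof.* Assume the first three inequalities at index $n$, and go through (2.1)–(2.5) in order. Each denominator is at least its counterpart. Each of $u_n,d_n,c_n,P_n,v_n,z_n$ is at most $q^{2^n}$ times its counterpart, and $Q_n\le q^{2^{n+1}}\tilde Q_n$. Every other term of $r_{n+1}$ and of the numerator of $w_{n+1}$ contains two factors that each gain $q^{2^n}$. This gives the first three inequalities at index $n+1$. $\square$

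In particular, the scheme is admissible for every $\eta<\eta_\tau(\beta,L)$.

**Lemma 4.** $0.973<\theta^\star<0.974$.

*Proof.* Apply (2.6) with $\eta=2\theta/3$. For the two values of $\theta$ below, the denominators at steps $0,\dots,3$ exceed $0.1$. To five decimals we obtain:

| $n$ | $t_n$ ($\theta=0.973$) | $w_n$ ($\theta=0.973$) | $t_n$ ($\theta=0.974$) | $w_n$ ($\theta=0.974$) |
|---|---|---|---|---|
| 1 | 0.64867 | 0 | 0.64933 | 0 |
| 2 | 0.80574 | 0.03353 | 0.80712 | 0.03397 |
| 3 | 0.85504 | 0.04758 | 0.85726 | 0.05036 |
| 4 | 0.86247 | 0.04937 | 0.86508 | 0.06386 |

In (2.6), $w_{n+1}$ increases with each of $t_n,u_n,w_n$, while the denominators decrease.

Let $\theta=0.973$. Then $h(0.8627)<0$, and $(t_n)$ is Newton's sequence for the convex function $h$. Hence $t_n<0.8627$ and $u_n<0.0003$ for $n\ge4$. At $(t,u,w)=(0.8627,\,0.0003,\,0.05)$, the denominators in (2.6) exceed $0.1$ and the next value of $w$ is less than $0.048$. By induction $w_n<0.05$ for all $n\ge4$, and the scheme is admissible.

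Let $\theta=0.974$. At $(t,u,w)=(0.865,\,0,\,0.063)$, the next value of $w$ exceeds $0.15$. So either a denominator at step 4 is not positive, or $s_5>1$. The scheme is not admissible.

Both arguments rest on finitely many strict inequalities, so they persist under a small change of $\theta$. $\square$

Replacing $(\eta,\beta,L,w_0)$ by $(\lambda\eta,\beta/\lambda,L/\lambda^2,\lambda w_0)$ multiplies $\rho,\eta_K,t_n,w_n$ by $\lambda$. In the next two proofs we may therefore assume $\rho=1$. Then $\beta+L/2=1$ and $M=\beta+L$. Write
$$\eta=(1-\varepsilon)\eta_K,\qquad\kappa=L/M\in(0,1].$$
With $e=1-t$ and $\xi=\kappa e$, we have
$$h(t)=\tfrac M6\big[e^2(3-\xi)-\varepsilon(3-\kappa)\big],\qquad a(t)=Me\big(1-\tfrac\xi2\big),\qquad h''(t)=M(1-\xi). \tag{2.8}$$

The next lemma shows that $\beta=0$ is the worst case.

**Lemma 5.** *For $\tau=(1,1,0,0,0,\dots)$ we have $\eta_\tau(\beta,L)\ge\theta^\star\eta_K(\beta,L)$.*

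*Proof.* Fix $\theta=1-\varepsilon\in[0.973,\theta^\star)$, so that $0.026\le\varepsilon\le0.027$. Put $k=1-\beta=L/2$. We show that the scheme with $\eta=\theta\eta_K=\theta(4-\beta)/6$ is admissible.

A superscript $\circ$ marks the scheme with the same $\theta$ and $\beta=0$, which is admissible. By Lemma 3 and the table,
$$0.6486\le t_1^\circ\le0.6494,\qquad0.157\le d_1^\circ\le0.158,\qquad0.1928\le e^\circ:=1-t_2^\circ\le0.1943 .$$

*Step 1: reduction to three inequalities.* Suppose that steps 0 and 1 of the scheme have positive denominators and that $t_2<1$. This is verified in Steps 2 and 3 below. Let $\ell=h''(t_2)/a(t_2)$. Change the variable to $\ell(t-t_2)$ and multiply $h$ by $\ell/a(t_2)$. The part $n\ge2$ of the scheme then becomes the scheme with $\tau\equiv0$ and data $(I_1,1,I_2,I_3)$, where
$$I_1=\frac{h(t_2)h''(t_2)}{a(t_2)^2},\qquad I_2=\frac{La(t_2)}{h''(t_2)^2},\qquad I_3=\frac{w_2h''(t_2)}{a(t_2)} .$$
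By Lemma 3 with $q=1$, it suffices to prove $I_j\le I_j^\circ$ for $j=1,2,3$.

*Step 2: the first iterate.* The denominators at step 0 are $1$ and $1-\beta\eta/2>0$. We have $w_1=0$ and $1/t_1=1/\eta-\beta/2$, so
$$\frac1{t_1^\circ}-\frac1{t_1}=\frac\beta2\cdot\frac{4-3/\theta-\beta}{4-\beta}.$$
Since $0.916<4-3/\theta<0.92$, the last fraction lies in $[-0.028,\,k/4]$. It is negative only if $\beta>0.916$. Using $\beta k\le\frac14$, we get $t_1\in J:=[0.642,0.663]$. Put
$$\nu=\frac\beta{1+kt_1},\qquad\sigma=1-\kappa=\frac\beta{1+k},\qquad\text{so that}\quad\sigma\le\nu\le1.22\sigma,\quad\nu<1.$$
Let $\Delta_+$ and $\Delta_-$ be the positive and negative parts of $t_1-t_1^\circ$. The preceding bounds give
$$\Delta_+\le0.054\beta k\le\min\{0.0135,\ 0.09\nu\},\qquad\Delta_-\le0.007\nu. \tag{2.9}$$

*Step 3: the second iterate.* We have
$$h(t)=k\big(\tfrac{2\theta}3-t+\tfrac{t^3}3\big)+\beta\big(\tfrac\theta2-t+\tfrac{t^2}2\big),\qquad a(t)=k(1-t^2)+\beta(1-t)=(1-t)(1+kt).$$
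Hence $u_1=(1-\nu)g_0(t_1)+\nu g_1(t_1)$, where
$$g_1(t)=\frac{(1-t)^2-\varepsilon}{2(1-t)},\qquad g_0(t)=\frac{\frac{2\theta}3-t+\frac{t^3}3}{1-t^2}=g_1(t)+\frac{(1-t)^3+\varepsilon(3t-1)}{6(1-t^2)} .$$
Substituting the endpoints of the ranges of $t$ and $\varepsilon$ term by term gives, on $J$,
$$0.128\le g_1\le0.143,\qquad0.017\le g_0-g_1\le0.022,\qquad0\le1+g_0'(t)=\frac{2tg_0(t)}{1-t^2}\le0.4 .$$
Thus $0.128\le u_1\le0.165$. By (2.1),
$$d_1-g_0(t_1)=\nu\left[\frac{u_1^2}{2(1-t_1)-\nu u_1}-(g_0-g_1)(t_1)\right].$$
The fraction has a positive denominator and lies in $[0.022,0.054]$. Therefore $0\le d_1-g_0(t_1)\le0.037\nu$.

Put $e=1-t_2$. Since $d_1^\circ=g_0(t_1^\circ)$, the bounds on $g_0'$ and (2.9) yield
$$d_1-d_1^\circ\le0.044\nu-0.6\Delta_+,\qquad-0.004\sigma\le e^\circ-e\le0.037\nu+0.4\Delta_+. \tag{2.10}$$
In particular, $0.15<e<0.2$.

Let $\gamma=kt_1/a(t_1)=(1-\nu)t_1/(1-t_1^2)$. The logarithmic derivative of $t/(1-t^2)$ lies in $[0,3.9]$ on $J$. Together with (2.10), this gives
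$$\log\frac\gamma{\gamma^\circ}\le-\nu+3.9\Delta_+,\qquad\log\frac{d_1}{d_1^\circ}\le0.281\nu-3.7\Delta_+. \tag{2.11}$$
By (2.9), $\gamma d_1\le\gamma^\circ d_1^\circ<1$. The denominator of (2.5) at step 1 equals $a(t_1)u_1(1-\gamma d_1)/d_1$, so it is positive, and
$$w_2=\frac{\gamma d_1^2}{1-\gamma d_1},\qquad\frac{w_2}{w_2^\circ}\le\frac\gamma{\gamma^\circ}\Big(\frac{d_1}{d_1^\circ}\Big)^2. \tag{2.12}$$

*Step 4: the three inequalities.* Let $\xi=(1-\sigma)e$, so that $\xi^\circ=e^\circ$. By (2.10),
$$0\le\xi^\circ-\xi=e^\circ-e+\sigma e\le0.237\nu+0.4\Delta_+. \tag{2.13}$$
By (2.8),
$$I_1=\tfrac16f(\xi)Z,\qquad I_2=\frac{\xi(1-\xi/2)}{(1-\xi)^2},\qquad I_3=\frac{w_2}e\cdot\frac{1-\xi}{1-\xi/2},$$
where $f(\xi)=(1-\xi)/(1-\xi/2)^2$ and $Z=3-\xi-\varepsilon(2+\sigma)/e^2$. Here $0<Z<3$, because $h(t_2)=r_2>0$.

The expression for $I_2$ increases with $\xi$, so $I_2\le I_2^\circ$.

For $I_1$, the convexity of $e\mapsto e^{-2}$ gives
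$$Z^\circ-Z-(\xi^\circ-\xi)\ge\Big(\frac{4\varepsilon}{(e^\circ)^3}-2\Big)(e^\circ-e)+\Big(\frac\varepsilon{e^2}-2e\Big)\sigma .$$
The first coefficient lies in $(0,14)$, and the second is at least $0.25$. By (2.10), the right side is nonnegative. On $[0,0.2]$ we have $f\ge0.98$ and $|f'(\xi)|=4\xi/(2-\xi)^3\le0.14$. Hence
$$6(I_1-I_1^\circ)=\big(f(\xi)-f(\xi^\circ)\big)Z-f(\xi^\circ)(Z^\circ-Z)\le(0.42-0.98)(\xi^\circ-\xi)\le0 .$$

For $I_3$, (2.10) and $e>0.15$ give $\log(e^\circ/e)\le0.25\nu+2.7\Delta_+$. The logarithmic derivative of $(1-\xi)/(1-\xi/2)$ has modulus at most $0.7$ on $[0,0.2]$. Combining these facts with (2.11)–(2.13), we get
$$\log\frac{I_3}{I_3^\circ}\le(-1+0.562+0.25+0.17)\nu+(3.9-7.4+2.7+0.3)\Delta_+\le0.\qquad\square$$

**Lemma 6.** *There is an absolute constant $C_0>0$ such that, for all $\beta\ge0$ and $L>0$, some $\tau$ satisfies $\eta_\tau(\beta,L)\ge\big(1-\exp(-C_0\beta/\sqrt L)\big)\eta_K$.*

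*Proof.* First let $\kappa\le\kappa_0$, where $\kappa_0$ is a small absolute constant. Take $\tau\equiv1$ and $0<\varepsilon<1$. Put
$$e_n=1-t_n,\qquad\alpha_n=u_n/e_n,\qquad\delta_n=2\alpha_n/(2-\alpha_n),\qquad\omega_n=w_n/e_n.$$
Suppose that the scheme has reached index $n$ with $e_n>0$ and $\omega_n\le\sqrt\kappa$. Since $h(t_n)=r_n>0$, (2.8) gives
$$e_n^2>2\varepsilon/3,\qquad0<\alpha_n\le\tfrac12+\tfrac\kappa6.$$

We have $\beta=M(1-\kappa)$ and $\psi_n\le M\kappa$ on $[0,1]$. So (2.1)–(2.4) give, with absolute implied constants,
$$d_n/e_n=\delta_n+O(\kappa),\qquad c_n/e_n=\tfrac12\alpha_n\delta_n+O(\kappa),\qquad v_n/e_n=\alpha_n\omega_n+O(\kappa).$$
The numerator of (2.5) is $Me_n^2\big(\frac34\alpha_n\delta_n\omega_n+O(\kappa)\big)$, and its denominator is $Me_n\big(1-\frac12\alpha_n+O(\sqrt\kappa)\big)$. For small $\kappa_0$, all denominators at step $n$ are positive and $e_{n+1}=e_n(1-\delta_n+O(\kappa))>0$. It follows that
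$$\omega_{n+1}=\frac{3\alpha_n^2}{(2-\alpha_n)(2-3\alpha_n)}\,\omega_n+O(\kappa).$$
The coefficient increases with $\alpha_n$. It equals $1$ at $\frac12$ and is less than $\frac12$ at $\frac14$. Thus there is an absolute constant $C>0$ such that
$$\omega_{n+1}\le\omega_n+C\kappa\ \text{ always},\qquad\omega_{n+1}\le\tfrac12\omega_n+C\kappa\ \text{ if }\alpha_n\le\tfrac14.$$

Let $m_n$ be the number of $j<n$ with $\alpha_j>\frac14$. For each such $j$ we have $e_{j+1}\le\frac34e_j$. The lower bound on $e_n$ therefore gives $m_n\le1+2\log(1/\varepsilon)$. Take $\varepsilon=\exp(-1/(4C\sqrt\kappa))$. If $\kappa_0$ is small enough, induction gives
$$\omega_n\le C\kappa(2+m_n)\le3C\kappa+\tfrac12\sqrt\kappa\le\sqrt\kappa$$
for all $n$. So the scheme is admissible.

Finally, $\beta/\sqrt L\le1/\sqrt\kappa$. Put $C_0=\min\{1/(4C),\sqrt{\kappa_0}\}$. The case $\kappa\le\kappa_0$ has just been proved. If $\kappa>\kappa_0$, then $1-\exp(-C_0\beta/\sqrt L)\le1-\exp(-1)<\theta^\star$, and Lemma 5 applies. $\square$

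*Proof of Theorem 2.* The bounds for $\theta^\star$ are Lemma 4. By Lemmas 5 and 6, we can fix $\tau$ with $\bar\eta\le\eta_\tau(\beta,L)$. Apply Lemma 3 with $\tilde\eta\in(\eta,\bar\eta)$, and let $\tilde\eta\uparrow\bar\eta$. This shows that the scheme for $\eta$ is admissible and that
$$s_n\le q\rho,\qquad w_n\le\rho q^{2^n},\qquad t^\star-t_n=\sum_{j\ge n}d_j\le\rho q^{2^n}. \tag{2.14}$$

Replacing $F$ by $F'(x_0)^{-1}F$ does not change (1.2), so we assume $F'(x_0)=I$. By $(C_3)$ and $(C_4)$,
$$\|I-F'(x)\|\le1-a(\|x-x_0\|),\qquad x\in D. \tag{2.15}$$
We construct points $y_n$, starting from $y_0=x_0$, and prove by induction that $x_n$ is defined and that
$$\|y_n-x_0\|\le t_n,\qquad\|F(y_n)\|\le r_n,\qquad\|x_n-y_n\|\le w_n. \tag{2.16}$$

This holds for $n=0$. Assume it for $n$, and write $x=x_n$, $y=y_n$, $\mathbf w=x-y$. Both points lie in $D$ by (2.14). Put $B=\tau_nF''(x_0)$ and $E(p)=F''(p)-B$. These bilinear maps are symmetric, with $\|B\|\le\beta_n$ and $\|E(p)\|\le\psi_n(\|p-x_0\|)$.

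*The auxiliary step.* By (2.15) and the Banach lemma, we may define
$$\mathbf u=-F'(y)^{-1}F(y),\qquad\mathbf d=-\big[F'(y)+\tfrac12B\mathbf u\big]^{-1}F(y),\qquad\mathbf c=\mathbf d-\mathbf u=-\tfrac12F'(y)^{-1}B(\mathbf u,\mathbf d).$$
Their norms are at most $u_n$, $d_n$ and $c_n$. Set $y_{n+1}=y+\mathbf d$. Then $\|y_{n+1}-x_0\|\le t_{n+1}$, and Taylor's formula gives
$$F(y_{n+1})=\tfrac12B(\mathbf c,\mathbf d)+\int_0^1(1-s)E(y+s\mathbf d)(\mathbf d,\mathbf d)\,ds .$$
Hence $\|F(y_{n+1})\|\le r_{n+1}$.

*The Newton correction at $x$.* Define a linear operator and a vector by
$$\mathbf P=\int_0^1E(y+s\mathbf w)\mathbf w\,ds,\qquad\mathbf Q=\int_0^1sE(y+s\mathbf w)(\mathbf w,\mathbf w)\,ds .$$
Then $\|\mathbf P\|\le P_n$ and $\|\mathbf Q\|\le Q_n$. Also,
$$F'(x)=F'(y)+B\mathbf w+\mathbf P,\qquad F(y)=F(x)-F'(x)\mathbf w+\tfrac12B(\mathbf w,\mathbf w)+\mathbf Q .$$
Consequently, for every $p\in X$,
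$$F(x)+F'(x)(p-\mathbf w)=F(y)+F'(y)p+B(\mathbf w,p)+\mathbf Pp-\tfrac12B(\mathbf w,\mathbf w)-\mathbf Q. \tag{2.17}$$

By (2.15), $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le1/a(s_n)$. Let $\mathbf z=-F'(x)^{-1}F(x)$, and define $\mathbf v$ by $\mathbf z=\mathbf u+\mathbf v-\mathbf w$. Taking $p=\mathbf u$ in (2.17) gives
$$-F'(x)\mathbf v=B(\mathbf w,\mathbf u)+\mathbf P\mathbf u-\tfrac12B(\mathbf w,\mathbf w)-\mathbf Q. \tag{2.18}$$
Thus $\|\mathbf v\|\le v_n$ and $\|\mathbf z\|\le z_n$.

*The Halley step.* Let
$$H_n=F'(x)(I-L_F(x))=F'(x)+\tfrac12F''(x)\mathbf z=F'(y)+\mathbf P+\tfrac12B(\mathbf u+\mathbf v+\mathbf w)+\tfrac12E(x)\mathbf z .$$
The last expression shows that $1-\|I-H_n\|$ is at least the denominator of (2.5). So $H_n$ is invertible, and $x_{n+1}=x-H_n^{-1}F(x)$ is defined. Taking $p=\mathbf d$ in (2.17), and using $F(y)+F'(y)\mathbf d=-\frac12B(\mathbf u,\mathbf d)$, we find
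$$\begin{aligned}
-H_n(x_{n+1}-y_{n+1})&=F(x)+F'(x)(\mathbf d-\mathbf w)+\tfrac12F''(x)(\mathbf z,\mathbf d-\mathbf w)\\
&=\tfrac12B(\mathbf w,\mathbf c)+\tfrac12B(\mathbf v,\mathbf d-\mathbf w)+\mathbf P\mathbf d-\mathbf Q+\tfrac12E(x)(\mathbf z,\mathbf d-\mathbf w).
\end{aligned}$$
The norm of the right side is at most the numerator of (2.5). This proves (2.16) for $n+1$.

*Convergence.* Since $\|y_{n+1}-y_n\|\le d_n$, the sequence $(y_n)$ converges to a point $x^\star\in\overline U(x_0,t^\star)\subset D$. We have $F(x^\star)=0$ because $r_n\to0$. Moreover,
$$\|x_n-x^\star\|\le w_n+t^\star-t_n .$$
With (2.14), this gives the first estimate in (2.7).

For the second estimate, put $\mathbf e=x^\star-x_n$. Then $\mathbf z=\mathbf e+O(\|\mathbf e\|^2)$, and the continuity of $F''$ gives
$$H_n(x^\star-x_{n+1})=F(x_n)+F'(x_n)\mathbf e+\tfrac12F''(x_n)(\mathbf z,\mathbf e)=o(\|\mathbf e\|^2).$$
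The operators $H_n$ tend to $F'(x^\star)$, which is invertible by (2.15).

*Uniqueness.* We use the standard argument (cf. [9]). If $F(p)=0$, Taylor's formula at $x_0$ gives $h(\|p-x_0\|)\ge0$. So every zero in $D\cap U(x_0,t^{\star\star})$ lies in $\overline U(x_0,t^\star)$. On that ball $\|I-F'\|\le1-a(t^\star)<1$, and hence $F$ is injective there. $\square$

**Remark 7.** The hypotheses of Theorem 1 imply those of Theorem 2 with $\bar\eta=\theta^\star\eta_K$. Indeed, (1.3) gives $q<0.52$, and the equations for $R$ and $\rho$ give $\rho/\sqrt2\le R<\rho$. Thus $q\rho<R<t^{\star\star}$. Theorem 2 therefore needs a smaller ball inside $D$ and gives uniqueness in a larger ball. For every $\beta$ and $L$, it enlarges the range of $\eta$ by a factor greater than $1.94$.

## 3. OPTIMALITY OF THE CONVERGENCE CRITERION

We say that Halley's method *breaks down* if it reaches a point $x_N$ at which $F(x_N)\ne0$ and $F'(x_N)$ is singular.

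**Theorem 8.**

*(a) Let $\beta=0$, $L>0$ and $\eta>\theta^\star\eta_K(0,L)$. There are a finite-dimensional normed space $X$ and a $C^\infty$ map $F:X\to X$, satisfying $(C_1)$–$(C_4)$ with $D=X$, for which Halley's method breaks down.*

*(b) For all $\beta\ge0$ and $L>0$, there is an $\eta<\eta_K(\beta,L)$ for which such a map exists on $\mathbb R^2$ with the maximum norm.*

We first use a standard logarithmic cutoff to prescribe second derivatives at finitely many points.

**Lemma 9.** *Let $X$ be a finite-dimensional real normed space. Let $F:X\to X$ be $C^\infty$, with $\|F''(x)-F''(0)\|\le L_1\|x\|$ for all $x$. Let $p_1,\dots,p_N$ be distinct nonzero points, and let $S_j$ be symmetric bilinear maps with $\|S_j-F''(0)\|\le L_1\|p_j\|$. For each $L>L_1$ there is a $C^\infty$ map $\tilde F$, equal to $F$ near $0$, such that*
$$\tilde F(p_j)=F(p_j),\quad\tilde F'(p_j)=F'(p_j),\quad\tilde F''(p_j)=S_j,\quad\|\tilde F''(x)-\tilde F''(0)\|\le L\|x\|\ \ (x\in X).$$

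*Proof.* Let $|\cdot|$ be a Euclidean norm. Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For small $\delta>0$, put $\chi(x)=\chi_0(\delta\log|x|)$ and $\chi(0)=1$. Then $\chi$ is smooth, is supported in $|x|\le\exp(-1/\delta)$, and satisfies $|x|\|\chi'(x)\|+|x|^2\|\chi''(x)\|=O(\delta)$. Set
$$\tilde F(x)=F(x)+\tfrac12\sum_j\chi(x-p_j)\,\big(S_j-F''(p_j)\big)(x-p_j,x-p_j).$$
For small $\delta$, the supports are disjoint and avoid $0$. On the $j$th support,
$$\tilde F''(x)=\big(1-\chi(x-p_j)\big)F''(p_j)+\chi(x-p_j)S_j+O(\delta).$$
Hence $\|\tilde F''(x)-F''(0)\|\le L_1\|p_j\|+O(\delta)\le L\|x\|$ there. The other assertions are immediate. $\square$

*Proof of Theorem 8.* In both parts $x_0=0$. By Lemma 9, it is enough to produce a breakdown for a map with constant $L_1<L$, using maps $S_n$ as in the lemma in place of $F''(x_n)$.

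(a) Choose $L_1<L$ with $\eta>\theta^\star\eta_K(0,L_1)$, and rescale so that $L_1=2$. The scheme (2.6) is then not admissible. Since $(C_2)$ is an upper bound, we are free to decrease $\eta$. We claim that this can be done so that, for some $N$, the steps before $N$ have positive denominators and $s_N=1$.

Let $n\ge1$ be the first step with a nonpositive denominator. By Lemma 3, the earlier steps remain valid when $\eta$ decreases. Also, $s_n$ is continuous in $\eta$ and tends to $0$ with $\eta$. If $s_n\ge1$, we can therefore take $N=n$. Otherwise $1-s_n^2-s_nz_n$, as a function of $\eta$, has a smallest positive zero, not exceeding the original $\eta$. As $\eta$ increases from $0$ to that zero, $s_{n+1}$ runs continuously from $0$ to $\infty$. In this case we take $N=n+1$. This proves the claim.

Let $X$ have the basis $e_0,\dots,e_{N+1},f_0,\dots,f_{N+1}$ and the $\ell^1$ norm. We define a symmetric trilinear map $T$ on basis vectors. For $0\le n\le N$, for $p,p'\in\{e_0,\dots,e_{n-1}\}$ and for $g,g'\in\{e_0,\dots,e_{n-1},f_n\}$, let
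$$T(p,p',e_n)=e_n,\qquad T(p,e_n,e_n)=T(e_n,e_n,e_n)=e_{n+1},$$
$$T(g,f_n,e_n)=f_{n+1},\qquad T(g,g',f_{n+1})=f_{n+1},\qquad T(g,f_n,f_n)=-f_{n+1}.$$
On all other unordered triples, let $T=0$.

These rules do not conflict. Those in the first line are distinguished by the largest index and its multiplicity. For the second line, let $f_m$ be the $f$-vector of largest index in the triple. The first rule requires $e_m$ to be present. The other two require it to be absent, with $f_m$ occurring once and at least twice, respectively.

Since the norm is $\ell^1$, we have $\|T\|\le1$. Put
$$F(x)=x-\eta e_0-\tfrac13T(x,x,x).$$
Then $\|F(0)\|=\eta$, $F'(0)=I$ and $\|F''(x)\|\le2\|x\|$. For $n\le N$, define
$$y_n=\sum_{j<n}u_je_j,\qquad x_n=y_n+w_nf_n.$$
These points satisfy $\|y_n\|=t_n$ and $\|x_n\|=s_n$, and $x_1,\dots,x_N$ are distinct and nonzero. The rules for $T$ give
$$F'(y_n)e_n=(1-t_n^2)e_n,\qquad F'(x_n)f_{n+1}=(1-s_n^2)f_{n+1}. \tag{3.1}$$
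By induction, they also give $F(y_n)=-r_ne_n$.

For $n<N$, in the notation of the proof of Theorem 2, we have $B=0$, $\mathbf u=u_ne_n$, $\mathbf w=w_nf_n$, and
$$\mathbf P\mathbf u=-2T\big(y_n+\tfrac12\mathbf w,\mathbf w,\mathbf u\big)=-P_nu_nf_{n+1},\qquad\mathbf Q=-T\big(y_n+\tfrac23\mathbf w,\mathbf w,\mathbf w\big)=Q_nf_{n+1}.$$
By (2.18) and (3.1), the Newton correction at $x_n$ is
$$\mathbf z=u_ne_n+v_nf_{n+1}-w_nf_n.$$

Let $\ell_n$ be the functional with values $1,1,-1$ at $e_n,f_{n+1},f_n$, and $0$ at the other basis vectors. Then $\|\ell_n\|=1$ and $\ell_n(\mathbf z)=z_n$. Prescribe
$$S_n(p,p')=-2s_n\ell_n(p)\ell_n(p')f_{n+1},\qquad p,p'\in X.$$
Then $\|S_n\|=2\|x_n\|$, and $S_0=0=F''(0)$. The operator $F'(x_n)+\frac12S_n\mathbf z$ is invertible, because $s_n^2+s_nz_n<1$. Substitution shows that the Halley correction is
$$\mathbf z+\frac{s_nz_n^2}{1-s_n^2-s_nz_n}f_{n+1}=x_{n+1}-x_n .$$
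Thus $x_0,\dots,x_N$ are the Halley iterates.

By (3.1) and $s_N=1$, the operator $F'(x_N)$ is singular. The $e_N$-coordinate of $F(x_N)$ equals that of $F(y_N)$, which is $-r_N\ne0$. So the method breaks down.

(b) Normalize $\rho=1$, and begin with the limiting data $\eta=\eta_K$ and $L_1=L$. Let $F(p)=-(h(p_1),h(p_2))$. At an iterate $x_n=(\zeta_n,t_n)$, prescribe
$$S_n(p,p')=F''(0)(p,p')-L_1\zeta_n\big((1-\lambda_n)p_1p_1'+\lambda_np_2p_2',\ 0\big),\qquad0\le\lambda_n\le1 .$$
Then $\|S_n-F''(0)\|\le L_1\|x_n\|$.

First take all $\lambda_n=0$. Each coordinate then advances by $h/(a-\frac12\mu h/a)$, evaluated at that coordinate. Here $\mu=h''(\zeta_n)$ for the first coordinate and $\mu=\beta$ for the second. By (2.8) with $\varepsilon=0$, on $[0,1)$ we have
$$\tfrac12(1-t)\le h(t)/a(t)\le\tfrac23(1-t),\qquad h(t)h''(t)\le\tfrac12a(t)^2 .$$
So each step covers between $\frac12$ and $\frac89$ of the remaining distance to $1$, and both coordinates increase to $1$. By (2.8) again,
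$$\frac{1-\zeta_{n+1}}{1-\zeta_n}\to\frac13,\qquad\frac{1-t_{n+1}}{1-t_n}\to1-\frac2{4-\beta/M}>\frac13 .$$
Hence $(1-t_n)/(1-\zeta_n)\to\infty$.

Now vary $\lambda_N$ for a single large $N$. The matrix of the Halley step is triangular with positive diagonal, so $\zeta_{N+1}$ depends continuously on $\lambda_N$. For $\lambda_N=0$ we have $\zeta_{N+1}<1$. For $\lambda_N=1$,
$$\zeta_{N+1}-\zeta_N\ge\frac{L\zeta_N}{2a(\zeta_N)}\cdot\frac{h(t_N)}{a(t_N)}\,(t_{N+1}-t_N)\ge\frac{L\zeta_N(1-t_N)^2}{8M(1-\zeta_N)}>1-\zeta_N$$
if $N$ is large. Thus $h'(\zeta_{N+1})$ has opposite signs at $\lambda_N=0$ and $\lambda_N=1$.

Fix such an $N$. The finitely many strict inequalities involved persist when $h$ is formed with $L_1$ slightly below $L$ and $\eta$ slightly below $\eta_K(\beta,L)$. For these data, some $\lambda_N$ gives $h'(\zeta_{N+1})=0$. Then $F'(x_{N+1})$ is singular, while $h(\zeta_{N+1})=\eta-\eta_K(\beta,L_1)<0$. The iterates are distinct because their second coordinates increase. Lemma 9 completes the proof. $\square$

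**Remark 10.** By part (a), no larger absolute constant can replace $\theta^\star$ in Theorem 2. By part (b), the two-point Lipschitz condition in [7] and [9, Theorem 5] cannot be replaced by $(C_4)$ without a loss in the criterion. We leave open the borderline case $\beta=0$, $\eta=\theta^\star\eta_K$, and the exact threshold for a fixed $\beta>0$.

## 4. NUMERICAL EXAMPLES

In both examples $X=Y=C[0,1]$ with the maximum norm, and $G(s,t)=\min\{s,t\}(1-\max\{s,t\})$. Thus $\max_s\int_0^1G(s,t)\,dt=\frac18$.

**Example 11.** The equation
$$x(s)=1+\lambda\int_0^1G(s,t)x(t)^{5/2}\,dt$$
is treated in [1] for $\lambda=0.8$. Take $D=\{x:\min x>0\}$ and $x_0=1$. For $0<\lambda<16/5$, the estimates [1, (4.12)–(4.13)] give
$$\eta=\frac{2\lambda}{16-5\lambda},\qquad\beta=L=\frac{15\lambda}{2(16-5\lambda)} .$$
For $\lambda=1.4$ we obtain $\eta=14/45$, $\beta=L=7/6$, $\rho=0.6475\ldots$ and $\eta_K=0.3501\ldots$. The necessary condition (1.3) fails, so Theorem 1 does not apply with these constants. Theorem 2 applies with $q<0.914$, since $\overline U(x_0,\rho)\subset D$.

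**Example 12.** Let $\omega:\mathbb R\to[-1,1]$ be continuous and Lipschitz on no interval. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=1+t\,\omega(t)$. For a nonzero $f\in X$, put
$$F(x)(s)=x(s)-f(s)-8\int_0^1G(s,t)\varphi(x(t))\,dt,\qquad x_0=0 .$$
Testing on constant functions shows that $F''$ is not Lipschitz on any ball about $x_0$. So [9, Theorem 5] is not available.

Conditions $(C_1)$–$(C_4)$ hold on $D=X$ with $\eta=\|f\|$ and $\beta=L=1$. Here $\rho=\sqrt3-1$ and $\eta_K=\sqrt3-\frac43=0.3987\ldots$. With these constants, (1.3) shows that Theorem 1 requires
$$\|f\|<\max_{t\ge0}(t-t^2-t^3)=\tfrac5{27}=0.1851\ldots.$$
Theorem 2 gives convergence whenever $\|f\|\le0.3879$. For $\|f\|=0.3$, it gives $\|x_n-x^\star\|\le1.47\cdot0.774^{2^n}$.
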